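# Equal-Rate Growth and Directional Convergence of Steepest Descent on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Steepest descent in a general norm includes sign descent, boosting, and the spectral update behind Muon. On separable data it maximizes the smallest margin. For these norms the maximizer need not be unique, and it has remained open whether the direction converges and which maximizer is selected. We answer this using the "equal-rate" principle that Kang et al. (2026) identified in matrix factorization: a normalized update moves a mode at a speed that does not depend on its size. For every polyhedral norm and every initialization, the growth rates of the margins under the flow converge exponentially to the *lexicographic* max-margin vector. With step sizes $1/(\kappa k)$, margins remain lexicographically optimal up to $\kappa$ above the smallest one, and this threshold is sharp. For general norms, the direction can fail to converge. For the spectral norm, we prove convergence to the lexicographic solution on independent tasks, and show that other data can lead to the worst max-margin solution.

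## 1 Introduction

Many optimizers choose their update by maximizing a linear function over a norm ball $B$. Given a loss $f$, normalized steepest descent iterates

$$w_{k+1}=w_k+\eta_ku_k,\qquad u_k\in\arg\max_{u\in B}\langle-\nabla f(w_k),u\rangle. \tag{1}$$

The $\ell_\infty$ ball gives sign descent, and the $\ell_1$ ball gives greedy coordinate descent, or boosting. The spectral ball gives Muon (Jordan et al., 2024) with exact orthogonalization and no momentum.

One line of work studies the trajectory of (1) on separable data. The smallest normalized margin tends to its maximum. This determines a limit direction when the maximizer is unique (Gunasekar et al., 2018), but none of the three balls above is strictly convex.

A second line studies the *regularization path*, the exact minimizers of the loss over growing balls. Rosset et al. (2004) showed that this path breaks ties by the second smallest margin, and argued heuristically that small-step boosting follows it. To our knowledge, no corresponding theorem is known for the trajectory itself.

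We connect the two through an idea of Kang et al. (2026). In their analysis of LoRA-style factorization, orthogonalization makes large and small modes grow equally fast. In classification, easy examples contribute exponentially little to the gradient. The same principle suggests that their margins are nevertheless optimized at full speed. Our contributions are the following.

**Lexicographic Growth.** For every polyhedral norm, each margin under the flow grows at its lexicographically optimal rate, up to an exponentially small error (Theorem 5.5). Only separability is assumed.

**Uniform Spectral Growth.** On independent tasks, Muon converges in direction to the lexicographic solution, and all singular values grow at the same rate (Theorem 5.1).

**Sharp Limits.** We determine how much of the lexicographic order survives discretization (Theorem 6.1). Directional convergence fails for some decreasing step sizes and for some norms (Propositions 6.2 and 6.3).

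## 2 Related Works

**Margin Maximization.** Gradient descent converges to the Euclidean max-margin direction (Soudry et al., 2018). Convergence of the smallest margin is known for boosting with shrinkage (Telgarsky, 2013), general steepest descent (Gunasekar et al., 2018), Adam (Zhang et al., 2024), and multiclass spectral descent and Muon (Fan et al., 2025). Wu et al. (2026) study how inexact orthogonalization changes this bias. Results for homogeneous networks describe limit points or assume that the direction converges (Tsilivis et al., 2025; Gronich & Vardi, 2026).

**Lexicographic Margins.** Lexicographic limits appear for exponential penalties in linear programming (Cominetti & San Martín, 1994) and for regularization paths (Rosset et al., 2004; Nacson et al., 2019). The closest work is Abernethy et al. (2024). They prove that exact and near minimizers of the exponential loss over a polytope approach its lexicographic maximum, and exhibit convex sets that lack the stability behind this result. Margin bounds for steepest descent are far too coarse to show that its iterates are such near minimizers.

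**Equal-Rate Dynamics.** Equal-rate growth under orthogonalized updates is studied by Kang et al. (2026), Dragutinović et al. (2026), and Rhee et al. (2026). From Kang et al. we take this principle and the strategy of comparing with an idealized trajectory. We do not invoke their theorems. Our use of sign patterns and layers of weights is related to Stewart (1989) and Vavasis & Ye (1996).

## 3 Motivating Observation: Equal Rates Break Ties

Consider $f(W)=e^{-W_{11}}+e^{-2W_{22}}$ on $2\times2$ matrices. In the spectral ball, every matrix $\mathrm{Diag}(1,s)$ with $\frac12\le s\le1$ has the maximal margin $1$. The orthogonalized negative gradient is always $I$, so the iterates converge in direction to $I$. The second singular value of the gradient becomes exponentially smaller than the first, yet its mode keeps moving at unit speed. The algorithm therefore also maximizes the second margin.

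Such ties are not exceptional. In multiclass classification with the $\ell_\infty$ norm, a class that appears in no tight constraint has weights that the smallest margin does not determine.

In general, however, the same parameters serve both hard and easy examples. An exponentially small imbalance among the hard examples can then outweigh the entire gradient of the easy ones.

> **Key Question.** *Does steepest descent still optimize every margin in turn when the examples share parameters?*

## 4 Theoretical Setup

**Notation.** We write $x_S$ for the restriction of $x$ to an index set $S$, and $\|\cdot\|_2$ for the spectral norm of a matrix. Asymptotic statements refer to $t\to\infty$, with constants that may depend on the data and the trajectory. Statements about derivatives hold for almost every $t$.

### 4.1 Problem Setup

Let $z_1,\dots,z_n\in\mathbb R^p$ be the rows of $Z$. The margins of $w$ are $m=Zw$, and $q_i=e^{-m_i}$. The loss is $\mathcal L(m)=F(q)$, where

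$$F(q)=\sum_iq_i\qquad\text{or}\qquad F(q)=\sum_J\log\Big(1+\sum_{i\in J}q_i\Big),$$

and $J$ ranges over the blocks of a partition of $[n]$. Singleton blocks give the logistic loss. Softmax cross-entropy has one block per sample $(x,y)$, containing the vectors $(e_y-e_c)x^\top$ for $c\ne y$.

Let $g=-\nabla\mathcal L(m)$ and $C=ZB$. We assume *separability*: some point of $C$ has only positive entries.

A *trajectory* is a Lipschitz curve satisfying

$$\dot w(t)\in\arg\max_{u\in B}\langle\hat g(t),Zu\rangle,\qquad \max_i\big|\hat g_i(t)/g_i(t)-1\big|\le\xi(t)\to0. \tag{2}$$

It has *precision* $\kappa\in[0,\infty]$ if $\xi(t)=O(e^{-\kappa't})$ for every $\kappa'<\kappa$. The *flow* is the case $\xi=0$. Ties may be broken arbitrarily.

**Lemma 4.1 (Discretization).** *Suppose $\eta_k\to0$ and $t_k=\sum_{j<k}\eta_j\to\infty$. The linear interpolation of (1) at the times $t_k$ is a trajectory with $\xi=O(\eta_k)$ on $[t_k,t_{k+1}]$. For $\eta_k\propto k^{-\nu}$ with $0<\nu\le1$, the same holds with any fixed momentum $\mu\in[0,1)$. In particular, $\eta_k=1/(\kappa k)$ gives precision $\kappa$.*

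The *lexicographic max-margin vector* $m^\star$ is the point of $C$ whose entries, sorted increasingly, are lexicographically largest. Let $0<\gamma_1<\dots<\gamma_N$ be its distinct values, and put $\gamma_{N+1}=\infty$. Define the *levels* $I_j=\{i:m^\star_i=\gamma_j\}$ and their unions $S_j=I_1\cup\dots\cup I_j$, with $S_0=\emptyset$.

The next two facts are known. The first is the usual characterization of max-min fairness, and the second is margin maximization. Appendix A proves all three lemmas.

**Lemma 4.2 (Sign property).** *If $c\in C$ and $c\neq m^\star$, then $c-m^\star$ has a negative entry in the first level on which it is nonzero. In particular, $m^\star$ is unique.*

**Lemma 4.3 (First level).** *Every trajectory satisfies $\|q(t)\|_1\le e^{-\gamma_1t+o(t)}$.*

Every limit point of $m(t)/t$ lies in $C$, so Lemma 4.2 gives the following implication:

$$\frac{m_i}{t}\to m_i^\star\text{ on }S_{j-1}\ \text{ and }\ \liminf\frac{m_i}{t}\ge\gamma_j\text{ on }I_j\quad\Longrightarrow\quad\frac{m_i}{t}\to m_i^\star\text{ on }S_j. \tag{3}$$

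## 5 Lexicographic Growth of Margins

### 5.1 Independent Tasks Yield Uniform Spectral Growth

We first extend the example of Section 3. Let $B$ be the spectral ball in $\mathbb R^{r\times p}$, with one row for each of $r$ binary tasks. Example $i$ belongs to task $\tau(i)$ and has $z_i=e_{\tau(i)}x_i^\top$, with its label absorbed into $x_i$.

A *selection* consists of one point from the convex hull of each task's inputs. The tasks are *independent* if every selection is linearly independent. This holds, for instance, when the $x_i$ are linearly independent.

**Theorem 5.1 (Muon on independent tasks).** *For independent tasks, a unique $W^\star\in B$ has margins $m^\star$, and its rows are orthonormal. Every trajectory satisfies $W(t)/t\to W^\star$. In particular, $\sigma_j(W(t))/t\to1$ for all $j\le r$.*

The proof is in Appendix B. A row whose average velocity tends to a unit vector must have nearly constant velocity most of the time. The orthogonal directions then remain available to the easier tasks.

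### 5.2 Polyhedral Case: Compare with an Ideal Point

Now let $B$ be a polytope and let the separable data be arbitrary. The average velocity may lie inside a face, so the preceding argument does not apply. We show instead that imbalances among hard examples disappear too quickly to interfere.

**Core Variables.** Fix a trajectory of precision $\kappa$ and an index $1\le\ell\le N$. Put $S=S_\ell$ and assume

$$\gamma_\ell<\gamma_1+\kappa,\qquad m_S(t)/t\to m^\star_S. \tag{$H_\ell$}$$

Let $K\subset\mathbb R^S$ be the polyhedral cone generated by $\{c_S-m_S^\star:c\in C\}$. Let $\mathcal L_S(x)=F(e^{-x},0)$ be the loss with the examples outside $S$ removed. Define

$$\rho(t)=\arg\min_{\rho\in K}\mathcal L_S(m_S(t)+\rho).$$

Every nonzero element of $K$ has a negative entry by Lemma 4.2. The objective is therefore coercive on $K$, and strict convexity gives a unique minimizer. We call $m_S+\rho$ the *ideal point*. Set

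$$q'=(e^{-m_S-\rho},0),\qquad g'=g(q'),\qquad y=q-q',\qquad V=F(q)-F(q')\ge0.$$

The optimality conditions are

$$\langle g'_S,d\rangle\le0\ \text{ for all }d\in K,\qquad\langle g'_S,\rho\rangle=0. \tag{4}$$

Thus $\rho(t)$ lies in the face $\Phi(t)=K\cap g'_S(t)^\perp$.

The argument has three steps, proved in Appendix C:

- **Proximity** (Lemma 5.2). The ideal point has the same growth rates as the trajectory.
- **Equal-rate correction** (Lemma 5.3). One admissible direction corrects all discrepancies simultaneously.
- **Decay** (Proposition 5.4). The excess loss $V$ decays at the rate of the next level.

**Lemma 5.2 (Proximity).** *Under $(H_\ell)$, we have $\rho(t)=o(t)$.*

**Lemma 5.3 (Equal-rate correction).** *There is $c_0>0$ such that, for every $t$, some $d\in C-m^\star$ satisfies*

$$\langle g',d\rangle=0,\qquad\langle y_S,d_S\rangle\ge c_0\|y_S\|_1.$$

The direction $d$ moves each incorrect margin toward its ideal value at speed at least $c_0$, however small its error or its weight. This is the form that the equal-rate principle takes here.

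**Proposition 5.4 (Decay).** *Under $(H_\ell)$, we have $\rho(t)\to0$. For every $\theta<\min\{\gamma_{\ell+1},\gamma_1+\kappa\}$,*

$$V(t)+\sum_{i\notin S}q_i(t)=O(e^{-\theta t}).$$

### 5.3 Main Result: Lexicographic Growth

**Theorem 5.5 (Lexicographic growth).** *For every polyhedral norm, every separable dataset, and every solution of the flow, there are $a>0$ and $m_\infty\in\mathbb R^n$ such that*

$$\dot m(t)=m^\star+O(e^{-at}),\qquad m(t)=t\,m^\star+m_\infty+O(e^{-at}).$$

**Corollary 5.6 (Directional convergence).** *If the $z_i$ span $\mathbb R^p$, then $w(t)/\|w(t)\|=w^\star+O(1/t)$, where $w^\star$ is the unique point with $Zw^\star=m^\star$.*

The corollary follows by applying a left inverse of $Z$. We have $\|w^\star\|=1$, since otherwise rescaling would improve every margin.

Some spanning condition is needed, because the flow may move freely in a coordinate that no example uses. In the multiclass case, inputs that span the input space suffice for all logit differences, divided by $t$, to converge.

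**Implication.** The limiting margins do not depend on the initialization or on tie-breaking. For the exponential loss, infinitesimal boosting has the same limiting margins as the $\ell_1$ regularization path. This confirms the asymptotic form of the picture proposed by Rosset et al. (2004).

## 6 Convergence Analysis Beyond Polyhedral Flows

A discrete method oscillates around the balance of the hardest examples. The oscillation can hide examples whose weights are smaller than its amplitude.

**Theorem 6.1 (Finite precision).** *For a polyhedral norm, every trajectory of precision $\kappa$ satisfies*

$$\min\{m_i(t)/t,\ \gamma_1+\kappa\}\to\min\{m_i^\star,\ \gamma_1+\kappa\}\qquad\text{for all }i.$$

*If $\kappa\ge\gamma_N-\gamma_1$, then $m(t)/t\to m^\star$.*

*Proof.* Lemma 4.3 and (3) give convergence on $S_1$. Whenever $(H_\ell)$ holds, Proposition 5.4 gives $\liminf m_i/t\ge\min\{\gamma_{\ell+1},\gamma_1+\kappa\}$ outside $S_\ell$. If $\ell<N$ and $\gamma_{\ell+1}\le\gamma_1+\kappa$, then (3) gives convergence on $S_{\ell+1}$. Induction on $\ell$ finishes the proof. ∎

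Thus steps $\eta_k=\eta/k$ recover all of $m^\star$ once $\eta(\gamma_N-\gamma_1)\le1$. The next three results, proved in Appendix D, show that the restrictions on the steps and on the norm cannot be dropped.

**Proposition 6.2 (Step sizes).** *Consider sign descent on the exponential loss, with $\mathrm{sgn}(0)=1$ and data*

$$z_1=(1,1,-1),\qquad z_2=(1,-1,1),\qquad z_3=(1+\kappa,1,1),$$

*where $\kappa>0$. Here $m^\star=(1,1,3+\kappa)$.*

*(a) For $\eta_k=1/(\kappa k)$, some initialization gives $m_3(t)/t\to1+\kappa$. Hence the threshold in Theorem 6.1 is sharp.*

*(b) For $\kappa=1$, there are an initialization and nonincreasing steps, with $\eta_k\to0$ and $\sum\eta_k=\infty$, for which the direction does not converge.*

Both statements carry over to spectral descent on diagonal matrices.

**Proposition 6.3 (General norms).** *There are a norm on $\mathbb R^3$ and three linearly independent examples for which no trajectory converges in direction.*

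**Proposition 6.4 (Spectral norm).** *There are four linearly independent $2\times2$ examples on which every spectral trajectory converges in direction to the lexicographically worst of a segment of max-margin solutions.*

## 7 Conclusion

Margin maximization alone does not make steepest descent converge in direction. For polyhedral norms, equal-rate correction forces the flow to optimize every margin in lexicographic order, and we found the exact threshold up to which harmonic step sizes preserve this. The same limit holds for Muon on independent tasks.

Our results concern linear models with exact normalization. They do not cover Adam or finitely many Newton–Schulz steps. Whether the spectral flow converges in direction on every separable dataset remains open.

## References

- Abernethy, J., Schapire, R. E., and Syed, U. Lexicographic optimization: Algorithms and stability. AISTATS, 2024.
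- Cominetti, R. and San Martín, J. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Math. Programming*, 1994.
- Dragutinović, S., Zhang, Y., and Ranganath, R. To use or not to use Muon: How simplicity bias in optimizers matters. arXiv:2603.00742, 2026.
- Fan, C., Schmidt, M., and Thrampoulidis, C. Implicit bias of spectral descent and Muon on multiclass separable data. NeurIPS, 2025.
- Gronich, E. and Vardi, G. The implicit bias of Adam and Muon on smooth homogeneous neural networks. Preprint, 2026.
- Gunasekar, S., Lee, J., Soudry, D., and Srebro, N. Characterizing implicit bias in terms of optimization geometry. ICML, 2018.
- Jordan, K. et al. Muon: An optimizer for hidden layers in neural networks. 2024.
- Kang, C., Yun, J., Shin, B., Cho, Y., and Yun, C. Uniform spectral growth and convergence of Muon in LoRA-style matrix factorization. arXiv:2602.06385, 2026.
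- Nacson, M. S., Gunasekar, S., Lee, J., Srebro, N., and Soudry, D. Lexicographic and depth-sensitive margins in homogeneous and non-homogeneous deep models. ICML, 2019.
- Rhee, M., Simon, J., and Karkada, D. Muon learns balanced solutions in matrix factorization without slow saddle-to-saddle dynamics. arXiv:2606.30509, 2026.
- Rosset, S., Zhu, J., and Hastie, T. Boosting as a regularized path to a maximum margin classifier. *JMLR*, 2004.
- Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., and Srebro, N. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- Stewart, G. W. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 1989.
- Telgarsky, M. Margins, shrinkage, and boosting. ICML, 2013.
- Tsilivis, N., Vardi, G., and Kempe, J. Flavors of margin: Implicit bias of steepest descent in homogeneous neural networks. ICLR, 2025.
- Vavasis, S. and Ye, Y. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Programming*, 1996.
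- Wu, Y., Mansouri, M., and Zhu, Z. From spectral to Frobenius: When Muon loses its spectral implicit bias. arXiv:2610.20112, 2026.
- Zhang, C., Zou, D., and Cao, Y. The implicit bias of Adam on separable data. NeurIPS, 2024.

# Supplementary Materials

## A Preliminaries

For cross-entropy, $g_i=q_i/(1+\sum_{l\in J}q_l)$ when $i\in J$. The Hessian of block $J$ is $\mathrm{Diag}(g_J)-g_Jg_J^\top$. For both losses, $\log g_i$ is therefore Lipschitz in $m$. On the set $\{q\ge0:\|q\|_1\le\delta\}$ with $\delta\le\frac12$, we have

$$\frac{\partial F}{\partial q_i}=1+O(\delta),\qquad g_i=(1+O(\delta))q_i,\qquad\frac{\partial g}{\partial q}=I+O(\delta), \tag{5}$$

$$(1-O(\delta))\,\mathrm{Diag}(q)\preceq\nabla^2\mathcal L\preceq\mathrm{Diag}(q). \tag{6}$$

The same bounds hold for $\mathcal L_S$. Along a trajectory, we also have

$$\dot g_i=-g_i\big(\dot m_i+O(\|q\|_1)\big). \tag{7}$$

**Proof of Lemma 4.1.** On $[t_k,t_{k+1}]$ take $\hat g=g(t_k)$. Since $\log g_i$ is Lipschitz in $t$, we get $\xi=O(\eta_k)$.

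With momentum, take $\hat g=(1-\mu)\sum_{j<k}\mu^jg(t_{k-j})$. For some constant $A$, its relative error against $g(t_k)$ is at most

$$\mu^k+\sum_{j<k}\mu^j\big(e^{A(t_k-t_{k-j})}-1\big).$$

For $j\le k/2$ we have $t_k-t_{k-j}\le2j\eta_k$, so these terms sum to $O(\eta_k)$. The remaining terms are exponentially small in $k$, because $t_k=o(k)$.

Finally, $\eta_k=1/(\kappa k)$ gives $t_k=\kappa^{-1}\log k+O(1)$, so $\eta_k=O(e^{-\kappa t_k})$. ∎

**Proof of Lemma 4.2.** Let $I_j$ be the first level on which $d=c-m^\star$ is nonzero, and suppose $d\ge0$ there. For small $\varepsilon>0$, the point $m^\star+\varepsilon d\in C$ agrees with $m^\star$ on $S_{j-1}$. Its other entries are at least $\gamma_j$, and fewer of them equal $\gamma_j$. This contradicts maximality.

Thus $c$ agrees with $m^\star$ on $S_{j-1}$ and has a further entry below $\gamma_j$. Its sorted vector is strictly smaller, which proves uniqueness. ∎

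**Proof of Lemma 4.3.** By (2),

$$\langle g,\dot m\rangle\ge\langle g,c\rangle-O(\xi\|g\|_1)\qquad\text{for all }c\in C. \tag{8}$$

Taking $c=m^\star$ gives $\dot{\mathcal L}\le-(\gamma_1-o(1))\|g\|_1$. Both losses satisfy $\|g\|_1\ge1-e^{-\mathcal L}$. Hence $\mathcal L\to0$, and then $\dot{\mathcal L}\le-(\gamma_1-o(1))\mathcal L$. The claim follows from $\|q\|_1\le e^{\mathcal L}-1$. ∎

## B Muon on Independent Tasks

**Proof of Theorem 5.1.** Fix any $W^\star\in B$ with margins $m^\star$. We enlarge a set $T$ of tasks, starting from $T=\emptyset$, while maintaining three properties:

- $W_T(t)/t\to W_T^\star$, where $W_T$ denotes the rows indexed by $T$.
- The rows of $W_T^\star$ are orthonormal.
- These rows span the same space as some selection from the tasks in $T$.

Suppose $T\ne[r]$, and let $R$ index the examples of the other tasks. Put

$$B_T=\{W\in B:W_T=W_T^\star\},\qquad\theta=\max_{W\in B_T}\min_{i\in R}\langle z_i,W\rangle.$$

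A matrix with $W_T=W_T^\star$ lies in $B_T$ exactly when its other rows form a contraction and are orthogonal to the rows of $W_T^\star$.

The matrix $W^\star$ attains $\theta$. Otherwise, a maximizer would keep the margins outside $R$ and raise all the smallest margins in $R$, contradicting Lemma 4.2.

*Growth of the remaining margins.* Write $U=\dot W$ and $\Delta(t)=\|U_T-W^\star_T\|_F$. Each row of $U_T$ has length at most one, and its time average tends to the corresponding unit row of $W_T^\star$. Expanding the square gives $\int_0^t\Delta^2=o(t)$, and hence $\int_0^t\Delta=o(t)$.

Let $P=U_T^\top U_T$. Define $U'$ by $U'_T=U_T$ and $U'_{T^c}=W^\star_{T^c}(I-P)$. Since $0\preceq P\preceq I$,

$$U'^\top U'\preceq P+(I-P)^2\preceq I,$$

so $U'\in B$. Since $W^\star_{T^c}W_T^{\star\top}=0$, we also have $\|U'_{T^c}-W^\star_{T^c}\|_2\le\Delta$.

Compare $U$ with $U'$ in (2). The examples of the tasks in $T$ cancel exactly, leaving

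$$\langle\hat g_R,\dot m_R\rangle\ge(\theta-O(\Delta))\|\hat g_R\|_1.$$

By Lemma 4.3 and (5), $\hat g_i=(1+o(1))q_i$. Therefore

$$\frac{d}{dt}\log\|q_R\|_1\le-\theta+O(\Delta)+o(1).$$

Integrating shows that every limit point of $W(t)/t$ lies in $B_T$ and attains $\theta$.

*Identification of new rows.* By the minimax theorem, there is a probability vector $\lambda$ on $R$ such that $G=\sum_i\lambda_iz_i$ satisfies $\max_{W\in B_T}\langle G,W\rangle=\theta$. Every matrix in $B_T$ whose margins on $R$ are at least $\theta$ maximizes $\langle G,\cdot\rangle$.

Let $T'$ be the nonempty set of tasks charged by $\lambda$. Let $\Pi$ project onto the orthogonal complement of the rows of $W^\star_T$. On $B_T$,

$$\langle G,W\rangle=\langle G_{T'}\Pi,W_{T'}\rangle.$$

The rows of $G_{T'}$ are positive multiples of a selection from $T'$. By independence, $G_{T'}\Pi$ has full row rank. Its polar factor is thus the unique maximizing value of $W_{T'}$.

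Consequently $W^\star_{T'}$ and every limit point of $W_{T'}(t)/t$ equal this polar factor. All three properties now hold for $T\cup T'$. The process ends with $T=[r]$. Since $W^\star$ was an arbitrary matrix in $B$ with margins $m^\star$, it is unique. ∎

## C Lexicographic Growth for Polyhedral Norms

We use the following *extension property*. Let $E$ be the linear span of a face of $K$, and let $j\le\ell$. For each $x\in E$, there is $\tilde x\in E$ with

$$\tilde x_{S_j}=x_{S_j},\qquad\|\tilde x\|_1\le C_1\|x_{S_j}\|_1. \tag{9}$$

Indeed, the restriction map on $E$ has a linear right inverse on its image, and there are only finitely many pairs $(E,j)$.

Since $F(q')\le F(q)$, Lemma 4.3 shows that both $q$ and $q'$ are exponentially small. So (5) and (6) apply with exponentially small $\delta$.

### C.1 Proximity and Equal-Rate Correction

**Proof of Lemma 5.2.** Suppose $\|\rho\|_1\ge\varepsilon t$ along a sequence $t\to\infty$. Pass to a subsequence on which $\Phi(t)$ is a fixed face and $\rho/\|\rho\|_1\to d$. Then $d$ is a nonzero element of that face, so $\langle g'_S,d\rangle=0$ along the subsequence.

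By Lemma 4.2, $d$ has a negative entry $d_i$ in the first level on which it is nonzero. Every $l$ with $d_l>0$ has $m^\star_l\ge m^\star_i$. Hence

$$(m_l+\rho_l)-(m_i+\rho_i)\ge\|\rho\|_1(d_l-d_i-o(1))-o(t)\to\infty,$$

and $g'_l/g'_i\to0$. All positive terms of $\langle g'_S,d\rangle$ are then negligible against $g_i'd_i<0$, a contradiction. ∎

**Proof of Lemma 5.3.** For each face of $K$ and each sign pattern in $\{-,0,+\}^S$ occurring in that face, fix one vector of the face with that pattern. Scale it so that it equals $d_S$ for some $d\in C-m^\star$. This gives a finite list of vectors $d$. Choose $c_0>0$ below the absolute values of all their nonzero entries.

At time $t$, take the vector belonging to $\Phi(t)$ and the pattern of $\rho(t)$. Then $\langle g',d\rangle=0$. For $i\in S$, the number $y_i=q_i'(e^{\rho_i}-1)$ has the sign of $\rho_i$. Hence $y_id_i\ge c_0|y_i|$. ∎

### C.2 Decay of the Excess Loss

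**Proof of Proposition 5.4.** Define nonnegative numbers

$$b_i=q_i'(e^{\rho_i}-1-\rho_i)\quad(i\in S),\qquad b_i=q_i\quad(i\notin S).$$

For all real $x$, we have $e^x-1-x\le x(e^x-1)$ and $|x|\le(1+|x|)|e^x-1|$. Thus, for $i\in S$,

$$b_i\le|\rho_i||y_i|,\qquad q_i'|\rho_i|\le(1+|\rho_i|)|y_i|. \tag{10}$$

Lemma 5.2 gives $q'_i=e^{-m^\star_it+o(t)}$ on $S$.

*Step 1: the size of $V$.* Write

$$V=\big[F(q)-F(q_S,0)\big]+\big[\mathcal L_S(m_S)-\mathcal L_S(m_S+\rho)\big].$$

By (5), the first bracket is $(1+o(1))\sum_{i\notin S}b_i$. Expand the second bracket around the ideal point. Its linear term vanishes by (4). By (6), its integral remainder is $1+o(1)$ times the remainder for the exponential loss, which is $\sum_{i\in S}b_i$. Therefore

$$V=(1+o(1))\sum_ib_i. \tag{11}$$

*Step 2: cancellation within each level.* Fix $j\le\ell$ and apply (9) to $\rho\in\mathrm{span}\,\Phi(t)$. Since $\langle g'_S,\tilde\rho\rangle=0$, there is $a>0$ such that, for large $t$,

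$$\Big|\sum_{i\in S_j}g_i'\rho_i\Big|\le C_1\|\rho_{S_j}\|_1\sum_{i\in S\setminus S_j}g_i'\le e^{-at}\sum_{i\in S_j}q_i'|\rho_i|.$$

Replacing $g'$ by $q'$ on the left adds an error of the same form, by (5). By (10) and $\rho=o(t)$, the resulting bound is $o(\|y_S\|_1)$.

Subtract these estimates for consecutive $j$, and use $y_i=b_i+q_i'\rho_i$. We obtain

$$\sum_{i\in I_j}y_i=\sum_{i\in I_j}b_i+o(\|y_S\|_1)\qquad(j\le\ell). \tag{12}$$

In particular, $\sum_{i\in S}b_i\le2\|y_S\|_1$ for large $t$.

*Step 3: a differential inequality.* The function $M(x)=\min_{\rho\in K}\mathcal L_S(x+\rho)$ is finite and convex. By (4), $-g'_S$ is a subgradient of $M$ at $m_S$. Hence $V=\mathcal L(m)-M(m_S)$ is locally Lipschitz in time, and

$$\dot V=-\langle g,\dot m\rangle+\langle g',\dot m\rangle.$$

Fix $\varepsilon\in(0,1]$ and take $d$ from Lemma 5.3. By (4),

$$\langle g',\dot m\rangle\le\langle g',m^\star\rangle=\langle g',m^\star+\varepsilon d\rangle.$$

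Using $c=m^\star+\varepsilon d$ in (8) gives

$$\dot V\le-\langle g-g',m^\star+\varepsilon d\rangle+\mathcal E,\qquad\mathcal E=O(\xi\|g\|_1).$$

By Lemma 4.3, $\mathcal E=O(e^{-\theta t})$ for every $\theta<\gamma_1+\kappa$.

By (5), $g-g'=y+o(\|y\|_1)$. Let $C_0\ge1$ bound the absolute values of all entries of vectors in $C-m^\star$. Since $m^\star$ is constant on levels, (12) and Lemma 5.3 yield, for large $t$,

$$\dot V\le-\sum_{i\in S}m_i^\star b_i-\frac{\varepsilon c_0}{2}\|y_S\|_1-(\gamma_{\ell+1}-2\varepsilon C_0)\sum_{i\notin S}b_i+\mathcal E. \tag{13}$$

The third term is absent when $\ell=N$.

*Step 4: passing through the levels.* Suppose $\rho\to0$ on $S_{j-1}$, which is vacuous for $j=1$. By (10) and Step 2, for every fixed $A$ and all large $t$,

$$\frac{\varepsilon c_0}{2}\|y_S\|_1\ge A\sum_{i\in S_{j-1}}b_i+\frac{\varepsilon c_0}{8}\sum_{i\in S}b_i. \tag{14}$$

First let $j\le\ell$. Choose $A>\gamma_j$, and choose $\varepsilon$ with $\gamma_{\ell+1}-2\varepsilon C_0>\gamma_j$. After inserting (14) into (13), every $b_i$ has a coefficient strictly below $-\gamma_j$. By (11),

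$$\dot V\le-\theta V+\mathcal E\qquad\text{for some }\theta>\gamma_j.$$

Since $\gamma_j<\gamma_1+\kappa$, Grönwall's inequality gives $V=O(e^{-\theta't})$ for some $\theta'>\gamma_j$. For $i\in S_j$, it follows that

$$e^{\rho_i}-1-\rho_i=b_i/q_i'\to0,$$

so $\rho_i\to0$. By induction, $\rho\to0$ on all of $S$.

Now use (14) with $j=\ell+1$. Taking $A$ large and $\varepsilon$ small gives $\dot V\le-\theta V+\mathcal E$ eventually, for any prescribed $\theta\in(0,\gamma_{\ell+1})$. Grönwall's inequality and (11) complete the proof. ∎

### C.3 Main Theorem

**Proof of Theorem 5.5.** The flow has infinite precision. Theorem 6.1, whose proof does not use Theorem 5.5, gives $m(t)/t\to m^\star$. We may therefore take $\ell=N$, so that $S=[n]$ and $\mathcal E=0$.

*The ideal point is reached in finite time.* By Proposition 5.4, $\rho\to0$ and $V$ decays faster than every exponential. By (10), $b_i\le2y_i^2/q_i'$ for large $t$. Hence $V\le e^{2At}\|y\|_1^2$ for some $A>0$. Inequality (13) with $\varepsilon=1$ gives

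$$\dot V\le-\frac{c_0}{2}e^{-At}\sqrt V.$$

If $V$ stayed positive, integration from $t$ to $\infty$ would give $\sqrt{V(t)}\ge c_0e^{-At}/(4A)$. This contradicts its decay. Since $V$ is eventually nonincreasing, $V=0$ for all large $t$. Then $\rho=0$ and $g=g'$.

*The velocity converges.* Put $v=\dot m-m^\star\in K$. Steepest descent gives $\langle g,v\rangle\ge0$, and (4) gives the reverse inequality. Thus $v\in\Phi(t)$.

For each face, the set of times at which $\Phi(t)$ equals that face has at most countably many isolated points. At almost every large time we may therefore differentiate the relation $g\perp E$, where $E=\mathrm{span}\,\Phi(t)$. This gives $\dot g\perp E$. Combining the two relations with (7), for every $j$ and every $h\in E$,

$$\sum_ig_i\big(m^\star_i-\gamma_j+v_i+O(\|q\|_1)\big)h_i=0. \tag{15}$$

Suppose $v$ is exponentially small on $S_{j-1}$. Let $\tilde v$ be given by (9) for $S_{j-1}$, and take $h=v-\tilde v$. Then $h$ is bounded, vanishes on $S_{j-1}$, and is exponentially close to $v$.

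Recall that $g_i=e^{-m_i^\star t+o(t)}$. In (15), the levels below $j$ contribute nothing, and the levels above $j$ have exponentially smaller weights. Hence

$$\sum_{i\in I_j}g_iv_i^2=O\big(e^{-(\gamma_j+a')t}\big)\qquad\text{for some }a'>0.$$

So $v$ is exponentially small on $I_j$. Induction on $j$ gives $\dot m=m^\star+O(e^{-at})$, and integration gives the expansion of $m$. ∎

## D Counterexamples

### D.1 Step Sizes

**Proof of Proposition 6.2.** Write $w=(w^1,w^2,w^3)$. Since $m_1+m_2=2w^1\le2$ on the unit cube, the lexicographic solution is $(1,1,1)$.

Start with $w^1=0$. The first coordinate of the negative gradient is positive, so $w^1=t$. Put $u=w^2-w^3$ and $s=w^2+w^3$. The other two coordinates of the negative gradient are $q_3\pm(q_1-q_2)$. If

$$2\sinh|u|>e^{-\kappa t-s}, \tag{16}$$

a step of size $\eta$ changes $u$ by $-2\eta\,\mathrm{sgn}(u)$ and preserves $s$. Otherwise it preserves $u$ and increases $s$ by $2\eta$.

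(a) Let $\alpha_k=2\sum_{j\ge0}(-1)^j\eta_{k+j}$. Then $\alpha_k+\alpha_{k+1}=2\eta_k$. Convexity of the sequence $(\eta_k)$ gives $\alpha_k\ge\alpha_{k+1}$, so $\alpha_k\ge\eta_k$.

Initialize with $u=\alpha_1$ and $e^{-s}<2/\kappa$. Since $e^{-\kappa t_k}\le1/k$, induction shows that $|u_k|=\alpha_k$ and that (16) holds at every step. Thus $s$ is constant, and $m_3/t\to1+\kappa$.

(b) Start with $u=1$ and $s=0$, so that (16) holds. We always have $0\le s\le2t$. We construct the steps in phases $j=2,3,\dots$

Suppose phase $j$ begins at time $t_0$, with $|u|=\alpha\le1$ and with (16) satisfied. Put $t'=j(t_0+1)$. Choose $0<\alpha'<\alpha/2$ with $2\sinh\alpha'<e^{-3t'}$. Take one step of size $(\alpha+\alpha')/2$, which gives $|u|=\alpha'$. Then use steps of size $\alpha'$, each of which preserves $|u|$.

For these constant steps, (16) fails until time $t'$. Hence $s(t')/t'\ge2(1-1/j)$. Once $e^{-t}<2\alpha'$, condition (16) holds and $s$ stays constant. End the phase at such a time, late enough that $s/t<1/j$.

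The steps are nonincreasing, tend to zero, and have infinite sum. Both $(1,1,1)$ and $(1,0,0)$ are limit points of $w/t$. ∎

### D.2 General Norms

**Proof of Proposition 6.3.** Let $B$ be the closed convex hull of

$$\pm\big(1-s^2,\ s,\ \sin\log\log(1/s)\big),\qquad0<s\le1/e.$$

The closure of this generating set adds the points $\pm(1,0,b)$ with $|b|\le1$. The set $B$ is compact, convex and symmetric, and it spans $\mathbb R^3$. It is therefore a norm ball. Take

$$z_1=(1,0,0),\qquad z_2=(2,1,0),\qquad z_3=(5,0,1).$$

The max-margin solutions are the points $(1,0,b)$, with margins $(1,2,5+b)$. By Lemma 4.3, every limit point of $w/t$ is one of them. Hence $Z^\top\hat g$ is a positive multiple of $(1,\alpha,\beta)$, where

$$\alpha=e^{-t+o(t)},\qquad0<\beta\le e^{-3t+o(t)}.$$

For large $t$, the linear function defined by this vector is negative on the generators with a minus sign. On a generator $(1-s^2,s,b)$, it equals

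$$1+\alpha^2/4-(s-\alpha/2)^2+\beta b.$$

Comparison with $s=\alpha/2$ shows that every maximizing generator has $(s-\alpha/2)^2\le2\beta=o(\alpha^2)$. Thus $s=e^{-t+o(t)}$.

The velocity is a convex combination of maximizing generators, so $\dot w^3=\sin\log t+o(1)$. Therefore

$$\frac{w(t)}t=\Big(1,\ 0,\ \tfrac12(\sin\log t-\cos\log t)\Big)+o(1),$$

and the direction does not converge. ∎

### D.3 The Spectral Norm

**Proof of Proposition 6.4.** With $E_{ij}$ the matrix units, take

$$z_1=E_{11},\qquad z_2=2E_{11}+E_{12},\qquad z_3=2E_{11}+E_{21},\qquad z_4=5E_{11}+E_{22}.$$

The max-margin solutions are $\mathrm{Diag}(1,b)$ with $|b|\le1$. Their margins are $(1,2,2,5+b)$. By Lemma 4.3, every limit point of $W/t$ is one of them. The matrix $G=\sum_i\hat g_iz_i$ therefore satisfies, for large $t$,

$$\det G=G_{11}\hat g_4-\hat g_2\hat g_3\le e^{-5t+o(t)}-e^{-4t+o(t)}<0.$$

Its polar factor $\dot W$ is then a $2\times2$ reflection, which has trace zero. Hence $\mathrm{tr}\,W(t)/t\to0$, and $W(t)/t\to\mathrm{Diag}(1,-1)$. This solution has the smallest fourth margin on the segment. ∎
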